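# A Short Convergence Proof for a QP Solver Learning Support Vector Machines with Structured Output Spaces

Claude

*Autonomous unpublished manuscript*

Research report, January 2027

## Abstract

This report gives a short proof of the convergence theorem of Franc and Hlaváč for their quadratic programming (QP) solver for structural support vector machines. The original proof distinguishes two kinds of updates, bounds the improvement of the first kind and counts the second kind. We show that every update yields a guaranteed improvement, by summing one inequality over the candidates which the solver examines. No case analysis of the step length and no counting argument is needed. This also removes a gap in the original proof. We obtain the published iteration bound, including its constant, for every precision $\varepsilon\le C^2R^2$. For small $\varepsilon$ our bound is $m$ times smaller, where $m$ is the number of training examples. For every $\varepsilon>C^2R^2$ the published bound is false in general, and the same proof supplies a valid replacement.

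## 1 Introduction

Training a Support Vector Machine (SVM) with a structured output space [10] amounts to maximizing a concave quadratic function over a product of simplices. Franc and Hlaváč [2] designed a solver for this task in the spirit of sequential minimal optimization [7]. Each update increases the variable with the largest partial derivative in one simplex, and decreases the variable for which the resulting improvement is largest. Franc [1] later used this strategy in an on-line algorithm with an $\mathcal O(1/\varepsilon^2)$ guarantee. Theorem 3.1 of [2] states that the solver reduces the duality gap to $\varepsilon$ within

$$
t_{max}=D\,\frac{2(n-m)C^2R^2}{\varepsilon^2} \tag{1}
$$

iterations. Here $D$ is the initial error in the dual objective, $n$ is the number of variables, $m$ is the number of examples, $C$ is the regularization constant and $R$ is the diameter of the data.

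The proof in [2] bounds the improvement only for updates which end inside the searched line segment. The other updates are counted, on the grounds that each of them lowers the number of non-zero variables. This fails when the increased variable was zero before the update (see Section 4.2). Such *swap steps* are a known obstacle for the pairwise Frank–Wolfe method. Lacoste-Julien and Jaggi [4] count them at the price of a factorial factor, while Tsuji et al. [11] change the algorithm to avoid them.

In this report, we leave the solver unchanged and treat all updates alike. The selected update is at least as good as the average of its competitors. The linear terms of their improvements add up to the very quantity which the solver tests before updating, and the quadratic terms are controlled by the simplex constraint. The theorem follows at once.

The ingredients have predecessors. Hush and Scovel [3] and List and Simon [6] bound the progress of decomposition methods by exhibiting a single *rate certifying* working set; the bound in [6] is quadratic in the number of variables. Comparing the best pair with a sum of two-variable moves is an idea used by Tseng and Yun [9] and by Ramesh et al. [8], who obtain the moves from conformal realizations. Our summed inequality is the usual progress estimate for a block Frank–Wolfe step [5], divided by the number of competitors. What we add is the observation that the moves examined in [2] already decompose that step. No result from these works is used in the proof.

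### Used notation

Vectors are written in bold, $\langle\cdot,\cdot\rangle$ is the dot product and $\boldsymbol e_i$ is the $i$-th unit vector. As in [2], the iteration counter $t$ advances by one with each update of the solution.

## 2 QP task for structural Support Vector Machines

Let $m$ be the number of examples, let $N=|\mathcal Y|$ be the number of outputs and let $n=mN$. The indices $1,\dots,n$ are partitioned into subsets $\mathcal I_1,\dots,\mathcal I_m$ of size $N$. We are given vectors $\boldsymbol z_i\in\mathbb R^d$, numbers $b_i$ and a constant $C>0$. The primal task is to minimize

$$
Q_P(\boldsymbol w,\boldsymbol\xi)=\frac12\|\boldsymbol w\|^2+\frac Cm\sum_{k=1}^m\xi_k
\quad\text{subject to}\quad
\langle\boldsymbol w,\boldsymbol z_i\rangle\ge b_i-\xi_k,\quad\forall k,\ \forall i\in\mathcal I_k .
$$

With $H_{ij}=\langle\boldsymbol z_i,\boldsymbol z_j\rangle$, the dual task is to maximize

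$$
Q_D(\boldsymbol\alpha)=\langle\boldsymbol b,\boldsymbol\alpha\rangle-\frac12\langle\boldsymbol\alpha,\mathbf H\boldsymbol\alpha\rangle
\quad\text{subject to}\quad
\boldsymbol\alpha\ge0,\quad\sum_{i\in\mathcal I_k}\alpha_i=\frac Cm,\quad\forall k. \tag{2}
$$

We denote a maximizer by $\boldsymbol\alpha^*$ and the gradient at $\boldsymbol\alpha$ by $\boldsymbol g=\boldsymbol b-\mathbf H\boldsymbol\alpha$. We put

$$
R^2=\max_{i,j}\,(H_{ii}-2H_{ij}+H_{jj})=\max_{i,j}\|\boldsymbol z_i-\boldsymbol z_j\|^2 .
$$

## 3 Analysis of the algorithm

This section first restates the solver of [2] and then proves its convergence.

### 3.1 Improvement along a line segment

Let $\boldsymbol\alpha$ be feasible and let $u,i\in\mathcal I_k$. Moving a fraction $\tau\in[0,1]$ of $\alpha_i$ to $\alpha_u$ preserves feasibility. By expanding (2), it changes the objective by

$$
\begin{aligned}
\delta_{ui}(\tau)&=Q_D\big(\boldsymbol\alpha+\tau\alpha_i(\boldsymbol e_u-\boldsymbol e_i)\big)-Q_D(\boldsymbol\alpha)\\
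&=\tau\alpha_i(g_u-g_i)-\frac12\tau^2\alpha_i^2\|\boldsymbol z_u-\boldsymbol z_i\|^2 .
\end{aligned}\tag{3}
$$

### 3.2 Stopping condition

A feasible $\boldsymbol\alpha$ determines the primal variables $\boldsymbol w=\sum_i\alpha_i\boldsymbol z_i$ and $\xi_k=\max_{i\in\mathcal I_k}g_i$. Since $\|\boldsymbol w\|^2=\langle\boldsymbol\alpha,\mathbf H\boldsymbol\alpha\rangle$, the duality gap equals $\frac Cm\sum_k\xi_k-\langle\boldsymbol\alpha,\boldsymbol g\rangle$. The stopping condition, numbered (19) and (20) in [2], therefore reads

$$
Q_P(\boldsymbol w,\boldsymbol\xi)-Q_D(\boldsymbol\alpha)=\sum_{k=1}^mG_k\le\varepsilon,
\qquad\text{where}\qquad
G_k=\sum_{i\in\mathcal I_k}\alpha_i(\xi_k-g_i). \tag{4}
$$

### 3.3 QP solver and its convergence

All quantities in Algorithm 1 refer to the current $\boldsymbol\alpha$, and ties are broken arbitrarily. Formulas (25) and (27) of [2] are closed forms for the maximization over $\tau$ in Step 2(b).

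**Algorithm 1: QP solver of Franc and Hlaváč**

1. Start from any feasible $\boldsymbol\alpha=\boldsymbol\alpha^{(0)}$.
2. For $k=1,\dots,m$, if $G_k>\varepsilon/m$, make the following update:

   (a) Take $u\in\operatorname{argmax}_{i\in\mathcal I_k}g_i$ and put $\mathcal J=\{i\in\mathcal I_k\mid \alpha_i>0,\ g_i<g_u\}$.

   (b) Find $v\in\mathcal J$ and $\tau\in[0,1]$ which maximize $\delta_{uv}(\tau)$.

   (c) Set $\boldsymbol\alpha:=\boldsymbol\alpha+\tau\alpha_v(\boldsymbol e_u-\boldsymbol e_v)$.

3. Return $\boldsymbol\alpha$ if it satisfies (4). Otherwise repeat Step 2.

**Theorem 3.1** *Let $D=Q_D(\boldsymbol\alpha^*)-Q_D(\boldsymbol\alpha^{(0)})$. For every $\varepsilon>0$, Algorithm 1 returns a vector satisfying (4) after at most*

$$
T=D\,\frac{2(N-1)M}{\varepsilon^2},\qquad M=\max(C^2R^2,\,m\varepsilon), \tag{5}
$$

*iterations. In particular, $T\le t_{max}$ if $\varepsilon\le C^2R^2$, and $T=t_{max}/m$ if $\varepsilon\le C^2R^2/m$.*

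PROOF: Consider any update, made in a subset $\mathcal I_k$, and let $\Delta\ge0$ be its improvement. Fix the trial step $\sigma=m\varepsilon/M\in(0,1]$. Every $i\in\mathcal I_k\setminus\{u\}$ satisfies

$$
\Delta\ \ge\ \sigma\alpha_i(g_u-g_i)-\frac12\sigma^2\alpha_i^2R^2 .
$$

For $i\in\mathcal J$ this follows from Step 2(b) and (3), and for the other indices the right-hand side is not positive. We add these $N-1$ inequalities. Since $\sum_i\alpha_i(g_u-g_i)=G_k>\varepsilon/m$ and $R^2\sum_i\alpha_i^2\le R^2(C/m)^2\le M/m^2$, we get

$$
(N-1)\Delta\ >\ \frac{\sigma\varepsilon}{m}-\frac{\sigma^2M}{2m^2}\ =\ \frac{\varepsilon^2}{2M}.
$$

The improvements add up to at most $D$, so there are at most $T$ updates. The algorithm then stops, because a pass without an update has $G_k\le\varepsilon/m$ for all $k$, which implies (4). The comparison with (1) follows from $n-m=m(N-1)$. ∎

The derivation of (5) uses only $|\mathcal I_k|\le N$. Hence (5) also holds for subsets of unequal sizes, with $N$ the largest size.

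## 4 Examples

The following examples are not needed for the proof. The first shows that the bound (1) cannot be extended beyond $\varepsilon\le C^2R^2$. The second exhibits the gap in the original argument. In both, each subset contains an index with $z_i=b_i=0$, which represents the true output of an SVM task.

### 4.1 The published bound for large $\varepsilon$

Fix any $C,R>0$ and any $\varepsilon>C^2R^2$. Choose $L>\varepsilon/C$ and let

$$
m=d=1,\qquad n=2,\qquad (z_1,z_2)=(0,R),\qquad \boldsymbol b=(0,L),\qquad \boldsymbol\alpha^{(0)}=(C,0).
$$

The initial duality gap is $CL>\varepsilon$, so at least one iteration is necessary. As $L>CR^2$, the objective $L\alpha_2-\frac12R^2\alpha_2^2$ increases on $[0,C]$, and thus $D=CL-\frac12C^2R^2$. When $L$ decreases to $\varepsilon/C$,

$$
t_{max}=\frac{(2CL-C^2R^2)\,C^2R^2}{\varepsilon^2}\ \longrightarrow\ 1-\Big(1-\frac{C^2R^2}{\varepsilon}\Big)^2<1 .
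$$

The bound (1) therefore fails for $L$ close to $\varepsilon/C$. For instance, $C=R=1$, $L=4$ and $\varepsilon=3$ give $t_{max}=7/9$.

Rounding $t_{max}$ up does not repair the statement. Take $m$ copies of the subset above, each started at $(C/m,0)$, and let $R$ be so small that $L-CR^2>\varepsilon/C$. The partial derivative with respect to the second variable of each subset then always exceeds $\varepsilon/C$. Hence the first pass moves every subset to $(0,C/m)$, and the algorithm stops after $m$ updates. As $R\to0$, we have $t_{max}\to0$, while $T\to2mCL/\varepsilon$, which can be arbitrarily close to $2m$. So the term $m\varepsilon$ in (5) is necessary and cannot be reduced by more than a factor of two.

### 4.2 Consecutive updates with a full step

The proof in [2] asserts that at most $n-m$ consecutive updates can have $\tau=1$. Let $m=C=2$, $\varepsilon=1$, $\mathcal I_1=\{1,2\}$, $\mathcal I_2=\{3,4\}$, $(z_1,\dots,z_4)=(0,1,0,2)$ and $\boldsymbol b=(0,1,0,6)$. Table 1 shows a run with three such updates, although $n-m=2$. The number of non-zero variables never changes.

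| $t$ | $\boldsymbol\alpha^{(t)}$ | $\boldsymbol g$ | $(u,v)$ | $\tau$ |
|---|---|---|---|---|
| 0 | $(1,0,1,0)$ | $(0,1,0,6)$ | $(2,1)$ | 1 |
| 1 | $(0,1,1,0)$ | $(0,0,0,4)$ | $(4,3)$ | 1 |
| 2 | $(0,1,0,1)$ | $(0,-2,0,0)$ | $(1,2)$ | 1 |
| 3 | $(1,0,0,1)$ | $(0,-1,0,2)$ | – | – |

Table 1: A run of Algorithm 1 which consists only of swap steps.

## 5 Conclusions

We derived the convergence of the QP solver of Franc and Hlaváč from one inequality summed over the candidate variables. The proof needs neither the closed form of the optimal step nor any record of the non-zero variables. It gives the published bound on the whole range $\varepsilon\le C^2R^2$ and improves it by the factor $m$ for $\varepsilon\le C^2R^2/m$. For $\varepsilon>C^2R^2$, where the published bound fails, it gives at most $2(n-m)D/\varepsilon$ iterations.
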